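# Errors Do Not Accumulate in the Independence Sampler: EMC² with Fresh Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

EMC² trains contrastive encoders with one persistent Metropolis–Hastings chain per anchor. Its convergence proof needs a separate chain for every augmented view, but its main experiments redraw the views at each visit and keep a single chain per image. The chain then works with the wrong acceptance probabilities, and it can remember an error for a time exponential in the inverse temperature. We ask whether these errors accumulate, and prove that they do not. For the independence sampler on any state space, with any target and proposal, relative errors of at most $\eta$ in the transition probabilities move the invariant law by at most $\eta$ in total variation. The underlying bound is sharp. It involves neither the mixing time nor the number of states, and it holds for chains with no spectral gap. As a consequence, EMC² with fresh views converges at rate $\mathcal O(1/\sqrt T)$, for any batch size, to an error floor that is polynomial in the inverse temperature and independent of the number of negatives. An example shows that this floor is tight up to a constant factor.

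## 1 Introduction

Contrastive learning trains an encoder to score two views of one image above views of different images. The gradient involves a softmax over all negative samples, which is too large to evaluate. EMC² (Yau et al., 2024) stores one negative per anchor and updates it by Metropolis–Hastings (M-H) steps with uniform proposals, so the normalizing constant is never needed.

Formally, let $x_1,\dots,x_m$ be images, and let $\mathbf D_i$ be a set of $m_{\rm neg}$ negative images for $x_i$. Let $g,g',h$ be independent augmentations drawn from a distribution $\mathcal A$. For encoders $\phi,\psi$ and inverse temperature $\beta$, put $s_\theta(x,z)=\beta\,\phi(x;\theta)^\top\psi(z;\theta)$. The global contrastive loss is

$$
\mathcal L(\theta)=\frac1m\sum_{i=1}^m\mathbb E_{g,g'}\Big[-s_\theta(gx_i,g'x_i)+\log \mathbb E_{z\sim{\rm Unif}(\mathbf D_i),\,h}\,e^{s_\theta(gx_i,hz)}\Big].\tag{1}
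$$

**Challenges in Analyzing Fresh Views.** The theorem of Yau et al. gives each anchor view $gx_i$ its own chain. When views are generated on the fly, no view recurs. Their main experiments therefore use a heuristic in which all views of $x_i$ share one stored image. They support this heuristic empirically.

The shared chain has a different target at every visit. With features of norm at most $c$, it may keep a hard negative for about $e^{2c^2\beta}$ proposals. General perturbation bounds multiply the error of one step by this time, which exceeds $10^{12}$ at $c=1$ and $\beta=14.28$, a value used in their experiments. For Metropolis chains with local proposals, errors really do build up (Section 4.3). This leads to our question:

> Does the long memory of the chain amplify the disagreement between views?

**Our Contributions.** The answer is no, because of a general property of the sampler.

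- If the off-diagonal transition probabilities of an independence sampler are multiplied by arbitrary factors in $[a,b]$, the perturbed chain has a unique invariant law. This law is within $(b-a)/(b+a)$ of the target in total variation (Theorem 3.1). The bound is optimal for every ratio $b/a$ (Proposition 4.1).
- The theorem covers noisy acceptance ratios with no assumption on the importance weights. It extends to errors that depend on the whole history (Corollaries 3.2 and 3.3).
- EMC² with fresh views converges to a floor of order $\beta^4\upsilon^2$, where $\upsilon$ measures how much similarities vary across views (Theorem 3.7). This order is attained (Proposition 4.2).

| Algorithm and analysis | Floor on the mean of $\lVert\nabla\mathcal L\rVert^2$ |
|---|---|
| SimCLR (analysis of Yuan et al., 2022) | $\mathcal O(m_{\rm neg}^2e^{4\beta}\sigma^2/B)$ |
| SogCLR (Yuan et al., 2022) | $\mathcal O(m_{\rm neg}^2e^{4\beta}\bar\upsilon^2)$ |
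| EMC², fresh views, using Mitrophanov (2005) | $\mathcal O\big(\beta^4\upsilon^2(1+e^{4c^2\beta}/R^2)\big)$ |
| **EMC², fresh views (this paper)** | $\Theta(\beta^4\upsilon^2)$ in the worst case |

*Table 1.* $B$ is the batch size and $R$ the number of M-H steps per visit. The first two rows are as tabulated by Yau et al. There $\sigma$ bounds gradient noise, and $\bar\upsilon$ is an average discrepancy between views, whereas our $\upsilon$ is a maximum. The third row results from using a standard perturbation bound in place of Theorem 3.1. The last two rows assume $\beta\upsilon\le1$ and omit Lipschitz constants.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 gives examples. Longer proofs are in the appendices.

**Related Works.** Perturbation bounds for MCMC typically assume uniform or geometric ergodicity, and they deteriorate as mixing slows (Mitrophanov, 2005; Alquier et al., 2016; Medina-Aguayo et al., 2016; Rudolf & Schweizer, 2018; Negrea & Rosenthal, 2021). An independence sampler with unbounded weights is not geometrically ergodic (Mengersen & Tweedie, 1996), so these bounds do not apply to it. Zhang et al. (2020) show that inexact M-H can have arbitrarily large bias.

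The closest result in form is that of O'Cinneide (1993). For any irreducible chain on $n$ states, small relative errors $\eta$ change the stationary probabilities by a relative amount of at most about $2n\eta$. Thiede et al. (2015) give sharp entrywise sensitivities that depend on the chain. We know of no earlier bound for the independence sampler that is free of both $n$ and the mixing time.

We use the nested structure of the exact kernel, which goes back to Liu (1996) and Smith & Tierney (1996). Recent work gives fine bounds on its finite-time law (Deligiannidis et al., 2024; Shin et al., 2026; Kurennoy et al., 2026). Our concern is the long-run effect of errors that change from step to step. Changing the conditioning variable while keeping the chain's state is also the source of bias in the naive cut algorithm (Plummer, 2015).

## 2 The Method Under Study: EMC² with Fresh Views

### 2.1 Negative Sampling via MCMC

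Let $\nu$ be a proposal law on a countably generated measurable space $\Omega$. Let $w>0$ be an integrable weight, and let $\pi\propto w\nu$ be the target. The independence sampler draws $z'\sim\nu$ and moves from $z$ to $z'$ with probability $\min\{1,w(z')/w(z)\}$.

We call a Markov kernel $\mathtt K$ a **min-kernel for $\pi$** if there are measurable functions $k>0$ and $r\ge0$ with

$$
\mathtt K(z,dz')=\big(k(z)\wedge k(z')\big)\,\pi(dz')+r(z)\,\delta_z(dz').\tag{2}
$$

The independence sampler has this form with $k=d\nu/d\pi$. So do its lazy versions, its powers (Appendix C), and the multiple-try independence sampler (Yang & Liu, 2023; see Bertholom et al., 2026, Eq. (8)).

For $0<a\le b$, a Markov kernel $\mathtt P$ is an **$(a,b)$-perturbation** of $\mathtt K$ if

$$
a\,\mathtt K(z,S)\le\mathtt P(z,S)\le b\,\mathtt K(z,S)\qquad\text{whenever }z\notin S .\tag{3}
$$

It need not be reversible. We write ${\rm TV}(\rho,\pi)=\sup_S|\rho(S)-\pi(S)|$.

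### 2.2 State-dependent SGD Algorithm

**Algorithm 1 (EMC² with fresh views).** The inputs are a batch size $B$, a sweep length $R$, a burn-in $0\le P<R$, a step size $\gamma$, and stored images $Z_i\in\mathbf D_i$. At iteration $t$, draw a uniform subset of $B$ anchors. For each selected anchor $i$:

1. Draw $g,g',h_0\sim\mathcal A$ and set $Y_0=(Z_i,h_0)$.
2. Generate $Y_1,\dots,Y_R$ by the independence sampler on pairs $(z,h)$, with proposal ${\rm Unif}(\mathbf D_i)\otimes\mathcal A$ and weight $w_g(z,h)=e^{s_{\theta_t}(gx_i,hz)}$.
3. Store the image component of $Y_R$ as the new $Z_i$.
4. Identifying the pair $(z,h)$ with the view $hz$, form
$$
\mathcal H_{t,i}=-\nabla s_{\theta_t}(gx_i,g'x_i)+\frac1{R-P}\sum_{r=P+1}^R\nabla s_{\theta_t}(gx_i,Y_r).
$$

Then set $\theta_{t+1}=\theta_t-\gamma\mathcal H_t$, where $\mathcal H_t$ is the average of the $\mathcal H_{t,i}$.

The draws for an anchor are independent of one another, of the mini-batch, and of the past. Proposals are thus i.i.d., as in Algorithm 1 of Yau et al., and we take the stored image to be re-augmented when it is reused. We do not analyze the dependence among proposals that arises in their in-batch implementation.

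## 3 Convergence Analysis

We first bound the effect of inexact transitions on a min-kernel. We then show that redrawing views produces a perturbation of this kind, and pass to the SGD iterates.

### 3.1 Analysis of Inexact MCMC Negative Sampling

> **Theorem 3.1.** Let $\mathtt P$ be an $(a,b)$-perturbation of a min-kernel for $\pi$. Then $\mathtt P$ has a unique invariant probability $\rho$. It has a density with respect to $\pi$, and
> $$
> \int\sqrt{\frac{d\rho}{d\pi}}\,d\pi\ \ge\ \frac{2\sqrt{ab}}{a+b},\qquad {\rm TV}(\rho,\pi)\ \le\ \frac{b-a}{b+a}.
> $$

The proof is in Appendix A. With $a=1-\eta$ and $b=1+\eta$, the last bound equals $\eta$.

The idea is to grow a level set of $k$, starting from the states with the largest $k$. Every state outside such a set interacts with all its members in the same way, so the set can be treated as one state. Flow balance, tested against a suitable function of $d\rho/d\pi$, shows that the set can always be enlarged while preserving a Hellinger-type inequality. No time scale enters the argument.

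**Corollary 3.2 (Noisy acceptance ratios).** Suppose the independence sampler accepts with probability $\min\{1,\xi\,w(z')/w(z)\}$. Here $\xi\ge0$ is drawn afresh from a law that may depend on $(z,z')$, and $\mathbb E[|\xi-1|\mid z,z']\le\eta<1$. Then the chain has a unique invariant law $\rho$, and ${\rm TV}(\rho,\pi)\le\eta$.

*Proof.* For $r>0$ we have $(1\wedge r)(1\wedge\xi)\le1\wedge r\xi\le(1\wedge r)(1\vee\xi)$. Averaging over $\xi$ gives a $(1-\eta,1+\eta)$-perturbation. ∎

This covers Monte Carlo within Metropolis with independent proposals, even when $w$ is unbounded. The errors may also depend on the past, as they do when scores come from a stale cache.

**Corollary 3.3 (History-dependent errors).** Let $\mathtt K$ be a min-kernel for $\pi$ on a finite set. Let $(Z_t)$ be adapted to a filtration $(\mathcal F_t)$, and suppose that for all $z'\ne Z_t$,

$$
a\,\mathtt K(Z_t,z')\le\mathbb P(Z_{t+1}=z'\mid\mathcal F_t)\le b\,\mathtt K(Z_t,z').
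$$

Then

$$
{\rm TV}\Big(\frac1T\sum_{t<T}{\rm Law}(Z_t),\ \pi\Big)\le\frac{b-a}{b+a}+\frac1{aT\min_zk(z)} .
$$

See Appendix B. The mixing time appears only in the vanishing term.

We return to Algorithm 1. Define the view discrepancy of anchor $i$ by

$$
\upsilon_i(\theta)=\max_{z\in\mathbf D_i}\ \sup_{g,h,g',h'}\big|\phi(gx_i;\theta)^\top\psi(hz;\theta)-\phi(g'x_i;\theta)^\top\psi(h'z;\theta)\big|,
$$

and let $\upsilon(\theta)=\frac1m\sum_i\upsilon_i(\theta)$. Let $\mathtt P_{i,\theta}$ be the transition matrix of the stored image $Z_i$ over one visit. Let $\pi_{i,\theta,g}$ be the target in step 2.

**Assumption 3.4.** There is $c$ such that $\|\phi\|,\|\psi\|\le c$ for all $\theta$ and all augmented inputs.

**Lemma 3.5.** Under Assumption 3.4, $\mathtt P_{i,\theta}$ has a unique invariant law $\rho_{i,\theta}$. With $\delta=\beta\upsilon_i(\theta)$, for every $R\ge1$ and every view $g$,

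$$
{\rm TV}\big(\rho_{i,\theta}\otimes\mathcal A,\ \pi_{i,\theta,g}\big)\le\tanh\delta+\tanh(\delta/4).
$$

The proof, in Appendix C, shows that a whole sweep is an $(e^{-\delta},e^{\delta})$-perturbation of a min-kernel. The factors do not grow with $R$.

### 3.2 Convergence to a Near-Stationary Point

**Assumption 3.6.** For all augmented inputs, the gradient of $\theta\mapsto\phi(x;\theta)^\top\psi(z;\theta)$ has norm at most $L_P$ and is $L_H$-Lipschitz.

Assumptions 3.4 and 3.6 are the boundedness, Lipschitz and smoothness conditions of Yau et al. Let $\bar{\mathcal H}(\theta)$ be the *mean field*: the expectation of $\mathcal H_t$ at $\theta_t=\theta$ when each $Z_i$ has law $\rho_{i,\theta}$. Put $\omega=(1-e^{-2c^2\beta})^{P+1}\le1$.

> **Theorem 3.7.** Under Assumptions 3.4 and 3.6, for every $\theta$,
> $$
> \|\bar{\mathcal H}(\theta)-\nabla\mathcal L(\theta)\|\le\tfrac52\,\omega\,\beta^2L_P\,\upsilon(\theta).\tag{4}
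> $$
> For all $B,R,P,T$ and $\gamma>0$, Algorithm 1 satisfies
> $$
> \frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le C_0\Big(\frac1{\gamma T}+\gamma\Big)+\frac{25}4\,\omega^2\beta^4L_P^2\cdot\frac1T\sum_{t<T}\mathbb E\,\upsilon(\theta_t)^2,
> $$
> where $C_0$ depends only on $\beta,c,L_P,L_H,m,B$ and $R$.

See Appendix D. Taking $\gamma=1/\sqrt T$ gives the rate in the abstract. The floor depends on the discrepancy along the trajectory, so it shrinks if training makes the encoders invariant to augmentation. The transient constant $C_0$ still depends on $m$ and on $e^{2c^2\beta}$. Only the floor is free of them.

## 4 Examples: Tightness of the Bounds

### 4.1 The Constant in Theorem 3.1

**Proposition 4.1.** For every $\Lambda>1$, there are independence samplers on finite sets with $(1/\Lambda,1)$-perturbations for which ${\rm TV}(\rho,\pi)$ is arbitrarily close to $(\Lambda-1)/(\Lambda+1)$.

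*Proof.* Take states $0,\dots,2n$, and write $\Pi_j=\sum_{i\le j}\pi_i$ and $F_j=\sum_{i\le j}\rho_i$. Fix $\alpha>0$. Define $\pi$ by $\pi_j/\Pi_{j-1}=\alpha$ for odd $j$ and $\pi_j/\Pi_{j-1}=\Lambda\alpha$ for even $j\ge2$. Use the proposal $\nu_j\propto\pi_jM^{-j}$ with $M>1$, so that $k(j)\propto M^{-j}$.

For $i<j$, multiply $\mathtt K(i,j)$ by $e_j^\uparrow$ and $\mathtt K(j,i)$ by $e_j^\downarrow$. Here $(e_j^\uparrow,e_j^\downarrow)$ is $(1,1/\Lambda)$ for odd $j$ and $(1/\Lambda,1)$ for even $j$. Balance of flow across the cut below $j$ reads

$$
\sum_{l\ge j}M^{j-l}\big(e_l^\uparrow F_{j-1}\pi_l-e_l^\downarrow\Pi_{j-1}\rho_l\big)=0 .
$$

As $M\to\infty$, every limit point of $\rho$ therefore has $\rho_j=\Lambda\alpha F_{j-1}$ for odd $j$ and $\rho_j=\alpha F_{j-1}$ for even $j\ge2$. Both $F$ and $\Pi$ grow by the factor $(1+\alpha)(1+\Lambda\alpha)$ every two steps. Since $F_{2n}=\Pi_{2n}=1$, we get $F_{2i}=\Pi_{2i}$ for all $i$. Hence, in the limit,

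$$
\rho(\text{odd})-\pi(\text{odd})=(\Lambda-1)\alpha\sum_{i<n}\Pi_{2i}=\frac{(\Lambda-1)(1-\Pi_0)}{\Lambda+1+\Lambda\alpha}.
$$

Let $n\to\infty$, so that $\Pi_0\to0$, and then let $\alpha\to0$. ∎

Replacing $\mathtt K$ by the lazy kernel $I+(\mathtt K-I)/(1+\eta)$, with $\Lambda=(1+\eta)/(1-\eta)$, gives sharpness for symmetric relative errors as well.

### 4.2 The Floor in Theorem 3.7

**Proposition 4.2.** Fix $R$, $P<R$, and $G,\delta,\zeta>0$. There is an instance satisfying Assumptions 3.4 and 3.6, with $c=1$ and $\beta L_P=G$, that has a point $\theta$ where

$$
\beta\upsilon(\theta)=\delta,\qquad\bar{\mathcal H}(\theta)=0,\qquad|\nabla\mathcal L(\theta)|\ge G\tanh(\delta/2)-\zeta .
$$

*Proof.* Take one anchor with two equally likely views $g=\pm1$, and $n$ negatives that augmentation leaves unchanged. For $\theta\in\mathbb R$, set

$$
s_\theta(g,1)=-s_\theta(g,2)=g\big(\delta/2+\sin G\theta\big),\qquad s_\theta(g,z)=-2\log n\quad(z\ge3).
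$$

At $\theta=0$ the view discrepancy of the scores is $\delta$. The negative term of $\nabla\mathcal L(0)$ is

$$
G\,\frac{2\sinh(\delta/2)}{2\cosh(\delta/2)+(n-2)/n^2}\ \longrightarrow\ G\tanh(\delta/2)\qquad(n\to\infty).
$$

Let $b_n$ be the negative term of $\bar{\mathcal H}(0)$. The stored image is independent of $g$, so $\mathbb E\,\partial_\theta s_0(g,Y_0)=0$. During a sweep this derivative changes only if image 1 or 2 is proposed, or if a move from one of them to some $z\ge3$ is accepted. Thus $|b_n|\le2GR\,(2/n+e^{\delta/2}/n^2)\to0$. Giving every positive pair the score $(b_n/G)\sin G\theta$ makes $\bar{\mathcal H}(0)=0$, while $\nabla\mathcal L(0)\to G\tanh(\delta/2)$.

To realize these scores, take $\beta=4\log n$ and let $\phi$ map the two anchor views to the standard basis of $\mathbb R^2$. Let $\psi$ map each input to its pair of scores divided by $\beta$. For large $n$ all norms are at most 1. ∎

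So sharing a chain between views can create spurious equilibria. For small $\delta$, the lower bound is about $G\delta/2$, and (4) is at most $5G\delta/2$.

### 4.3 Local Proposals Do Accumulate Errors

Consider Metropolis on $\{0,\dots,n-1\}$ with proposals $z\pm1$. At each step, use one of two equally likely views, with scores $s\equiv0$ and $s(z)=(z\bmod3)\,\delta/2$. Both targets have densities within a factor $e^\delta$ of uniform. Detailed balance for the averaged birth–death chain gives

$$
\frac{\rho(z+3)}{\rho(z)}=\frac{2(1+e^{-\delta})}{(1+e^{-\delta/2})^2}>1 .
$$

For any $\delta>0$, the distance from $\rho$ to either target tends to 1 as $n\to\infty$. This is the flashing ratchet behind Parrondo's paradox (Harmer & Abbott, 1999). Theorem 3.1 rules out this effect for independent proposals.

## 5 Conclusion

An independence sampler turns relative errors in its transitions into an error in its invariant law that is no larger, however slowly it mixes. For EMC², sharing one chain among all views of an image therefore costs only a constant multiple of the disagreement between those views, and this cost can occur. The guarantee is informative when $\beta\upsilon$ is small. It remains open to replace the maximum in $\upsilon$ by a suitable average, and to treat dependent in-batch proposals.

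## References

- Alquier, Friel, Everitt & Boland (2016). Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. *Stat. Comput.*
- Bertholom, Douc & Roueff (2026). Theoretical comparison of independent-based samplers. arXiv:2612.35556.
- Deligiannidis, Jacob, Khribch & Wang (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.
- Harmer & Abbott (1999). Parrondo's paradox. *Statist. Sci.*
- Karimi, Miasojedow, Moulines & Wai (2019). Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*.
- Kurennoy, Yarullin & Reid (2026). Metropolis-Hastings dominates importance resampling for policy composition. arXiv:2610.03480.
- Liu (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.*
- Medina-Aguayo, Lee & Roberts (2016). Stability of noisy Metropolis–Hastings. *Stat. Comput.*
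- Mengersen & Tweedie (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.*
- Meyn & Tweedie (2009). *Markov Chains and Stochastic Stability*, 2nd ed.
- Mitrophanov (2005). Sensitivity and convergence of uniformly ergodic Markov chains. *J. Appl. Probab.*
- Negrea & Rosenthal (2021). Approximations of geometrically ergodic reversible Markov chains. *Adv. Appl. Probab.*
- O'Cinneide (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*
- Plummer (2015). Cuts in Bayesian graphical models. *Stat. Comput.*
- Rudolf & Schweizer (2018). Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*.
- Shin, Pang & Jun (2026). Uniform Race: parameter-free approximate rejection sampling. arXiv:2609.34639.
- Smith & Tierney (1996). Exact transition probabilities for the independence Metropolis sampler. Technical report.
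- Thiede, Van Koten & Weare (2015). Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.*
- Yang & Liu (2023). Convergence rate of multiple-try Metropolis independent sampler. *Stat. Comput.*
- Yau, Wai, Raman, Sarkar & Hong (2024). EMC²: Efficient MCMC negative sampling for contrastive learning with global convergence. arXiv:2404.10575.
- Yuan et al. (2022). Provable stochastic optimization for global contrastive learning: small batch does not harm performance. *ICML*.
- Zhang, Cooper & De Sa (2020). Asymptotically optimal exact minibatch Metropolis-Hastings. *NeurIPS*.

## Appendix A. Proof of Theorem 3.1

Put $\Lambda=b/a=e^{2\ell}$. Define the odd increasing function

$$
\Phi(x)=\int_0^x\cosh\big(\min\{|u|,\ell\}\big)\,du .
$$

It equals $\sinh x$ on $[-\ell,\ell]$ and continues linearly outside this interval.

**Lemma A.1.** For all real $x,x'$, with $y=|x-x'|$,

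$$
\sinh(|x|-\ell)\,|\Phi(x)|\ge\cosh x-\cosh\ell,\tag{5}
$$

$$
\sinh(y-\ell)\,|\Phi(x)-\Phi(x')|\ge\cosh y-\cosh^2\ell.\tag{6}
$$

*Proof.* The addition formula for $\cosh$ gives two facts. For $0\le u\le\ell$,

$$
\sinh(\ell-u)\sinh u\le\cosh\ell-\cosh u.\tag{7}
$$

For $u=\ell+d$ with $d\ge0$,

$$
\cosh u-\cosh\ell=\sinh d\,\big[\sinh\ell+\cosh\ell\,\tanh(d/2)\big].\tag{8}
$$

Inequality (5) follows from (7) when $|x|\le\ell$. When $|x|>\ell$, it follows from (8) and $\tanh(d/2)\le d$.

For (6), note that $\Phi'$ is even, nondecreasing in $|x|$, and at most $\cosh\ell$. Hence

$$
2\Phi(y/2)\le|\Phi(x)-\Phi(x')|\le y\cosh\ell .
$$

*Case $y\le\ell$.* By $y\le\sinh y$ and (7),

$$
\sinh(\ell-y)\,y\cosh\ell\le(\cosh\ell-\cosh y)\cosh\ell\le\cosh^2\ell-\cosh y .
$$

*Case $\ell<y\le2\ell$.* Put $q=y/2$. Convexity of $\sinh$ on $[0,\infty)$ gives $\sinh(2q-\ell)\ge2\sinh q-\sinh\ell$. The left side of (6) is therefore at least

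$$
4\sinh^2q-2\sinh q\sinh\ell\ \ge\ 2\sinh^2q-\sinh^2\ell=\cosh y-\cosh^2\ell .
$$

*Case $y>2\ell$.* Put $d=y-\ell$. Then $\tanh(d/2)\le\tanh\ell+(y-2\ell)$, so (8) gives

$$
\cosh y-\cosh\ell\le\sinh d\,\big[2\sinh\ell+(y-2\ell)\cosh\ell\big]=\sinh d\cdot2\Phi(y/2).
$$

Since $\cosh^2\ell\ge\cosh\ell$, this proves (6). ∎

**Step 1: existence and uniqueness.** Replace $\mathtt P$ by $I+(\mathtt P-I)/b$. By (3), this is a Markov kernel with the same invariant laws, and it is a $(1/\Lambda,1)$-perturbation. If $z\in S$, then $\mathtt P(z,S)\ge1-\mathtt K(z,S^c)=\mathtt K(z,S)$. Thus

$$
\mathtt P(z,S)\ge\mathtt K(z,S)/\Lambda\qquad\text{for all }z,S.\tag{9}
$$

In particular, $\mathtt P$ is $\pi$-irreducible. Choose $s>0$ so small that $C=\{k>s\}$ satisfies $\pi(C^c)<\pi(C)/\Lambda$. The set $C$ is small, because $\mathtt P(z,\cdot)\ge(s/\Lambda)\,\pi(\cdot\cap C)$ for $z\in C$.

Let $V=\mathbf 1_{C^c}/k$. Since $(k(z)\wedge k(z'))V(z')\le\mathbf 1_{C^c}(z')$, moves that increase $V$ contribute at most $\pi(C^c)$ to the drift. For $z\notin C$, moves into $C$ contribute at most $-\pi(C)/\Lambda$. Hence

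$$
\mathtt PV-V\le\pi(C^c)-\Lambda^{-1}\pi(C)\,\mathbf 1_{C^c}.
$$

We apply the drift criterion of Meyn & Tweedie (2009, Theorem 11.3.4). It states that an irreducible chain is positive Harris recurrent if some finite $V\ge0$, bounded on a small set, has drift bounded above on that set and uniformly negative outside it. So $\mathtt P$ has a unique invariant probability $\rho$.

**Step 2: flow balance.** For every measurable $S$,

$$
\int_S\rho(dz)\,\mathtt P(z,S^c)=\int_{S^c}\rho(dz)\,\mathtt P(z,S).
$$

If $\pi(S)=0$, the right side vanishes while $\mathtt P(z,S^c)>0$ everywhere, so $\rho(S)=0$. By (9), $\pi(S)>0$ implies $\rho(S)>0$. Thus $\rho=f\pi$, and we may take $0<f<\infty$.

Write $d\Gamma=(k(z)\wedge k(z'))\,\pi(dz)\,\pi(dz')$. This is a symmetric measure whose marginals are at most $\pi$. Balance and (3) give

$$
\iint_{S\times S^c}\big(f(z)-\Lambda f(z')\big)\,d\Gamma\le0 .
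$$

For bounded measurable $\varphi$, apply this to $S=\{\varphi>u\}$ and integrate over $u$:

$$
\iint\big(f(z)-\Lambda f(z')\big)\big(\varphi(z)-\varphi(z')\big)_+\,d\Gamma\le0.\tag{10}
$$

**Step 3: enlarging a level set.** Let $\mathcal C$ be the family of sets $\{k>s\}$ and $\{k\ge s\}$ with $s\in[0,\infty]$. It is totally ordered, contains $\emptyset$ and $\Omega$, and is closed under increasing unions. Define

$$
D(C)=\cosh\ell\int_C\sqrt f\,d\pi-\sqrt{\rho(C)\,\pi(C)} .
$$

*Claim.* If $C\in\mathcal C$ and $\pi(C)<1$, there is $C'\in\mathcal C$ with $\pi(C')>\pi(C)$ and $D(C')\ge D(C)$.

Let $A=\rho(C)/\pi(C)$, or $A=1$ if $\pi(C)=0$. Let $\tilde f$ equal $A$ on $C$ and $f$ elsewhere. Put $x=\frac12\log(\tilde f/A)$, which vanishes on $C$. Take $\varphi$ to be $\Phi(x)$ clipped to $[-N,N]$.

The integrand of (10) vanishes on $C\times C$. For $z\in C$ and $z'\notin C$, neither $k(z)\wedge k(z')=k(z')$ nor $\varphi(z)=0$ depends on $z$. The same holds with $z$ and $z'$ exchanged. Hence (10) is unchanged when $f$ is replaced by $\tilde f$.

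Let primes denote evaluation at $z'$, and put $y=|x-x'|$. If $\varphi>\varphi'$, then $x>x'$ and

$$
\tilde f-\Lambda\tilde f'=2e^\ell\sqrt{\tilde f\tilde f'}\,\sinh(y-\ell).
$$

By symmetry of $\Gamma$,

$$
\iint\sqrt{\tilde f\tilde f'}\,\sinh(y-\ell)\,|\varphi-\varphi'|\,d\Gamma\le0.\tag{11}
$$

The integrand is at least $-\ell\sinh\ell\cosh\ell\,\sqrt{\tilde f\tilde f'}$. This lower bound is integrable, because $\sqrt{\tilde f\tilde f'}\le(\tilde f+\tilde f')/2$. By Fatou's lemma as $N\to\infty$, (11) also holds with $\varphi=\Phi(x)$.

Let $\chi=1$ on $C$ and $\chi=\cosh\ell$ elsewhere. Then

$$
\sinh(y-\ell)\,|\Phi(x)-\Phi(x')|\ge\cosh y-\chi\chi' .
$$

Indeed, both sides vanish if both points lie in $C$. If exactly one does, this is (5), and if neither does, it is (6). Substituting in (11) gives

$$
\iint\Big[\frac{\tilde f+\tilde f'}2-\chi\chi'\sqrt{\tilde f\tilde f'}\Big]\,d\Gamma\le0 .
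$$

Now put $C_s=\{k>s\}$, so that $k(z)\wedge k(z')=\int_0^\infty\mathbf 1_{C_s}(z)\mathbf 1_{C_s}(z')\,ds$. By Fubini's theorem,

$$
\int_0^\infty Q(s)\,ds\le0,\qquad Q(s)=\pi(C_s)\int_{C_s}\tilde f\,d\pi-\Big(\int_{C_s}\chi\sqrt{\tilde f}\,d\pi\Big)^2 .
$$

If $\pi(C_s)\le\pi(C)$, then $C_s\subseteq C$ up to a null set, and $Q(s)=0$. The remaining values of $s$ have positive measure, since $C_s\uparrow\Omega$ as $s\downarrow0$. So one of them has $Q(s)\le0$. For $C'=C_s\supset C$, this says

$$
\sqrt{\rho(C')\pi(C')}\le\sqrt{\rho(C)\pi(C)}+\cosh\ell\int_{C'\setminus C}\sqrt f\,d\pi ,
$$

which is $D(C')\ge D(C)$. The claim is proved.

**Step 4: conclusion.** We have $D(\emptyset)=0$, and $D$ is continuous along increasing unions. Hence some $C\in\mathcal C$ maximizes $\pi(C)$ subject to $D(C)\ge0$. By the claim, $\pi(C)=1$. Therefore

$$
\mathsf a:=\int\sqrt f\,d\pi\ge\frac1{\cosh\ell}=\frac{2\sqrt{ab}}{a+b}.
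$$

The usual Cauchy–Schwarz comparison of total variation with Hellinger affinity gives

$$
{\rm TV}(\rho,\pi)=\tfrac12\int|\sqrt f-1|\,(\sqrt f+1)\,d\pi\le\sqrt{1-\mathsf a^2}\le\tanh\ell=\frac{b-a}{b+a}.\qquad∎
$$

## Appendix B. Proof of Corollary 3.3

Let $\bar\rho=\frac1T\sum_{t<T}{\rm Law}(Z_t)$. For $z'\ne z$, define

$$
\mathtt P(z,z')=\frac1{bT\bar\rho(z)}\sum_{t<T}\mathbb P(Z_t=z,\,Z_{t+1}=z'),
$$

and complete each row on the diagonal. Use the row of $\mathtt K$ if $\bar\rho(z)=0$. Then $\mathtt P$ is an $(a/b,1)$-perturbation of $\mathtt K$, and

$$
\bar\rho\,\mathtt P-\bar\rho=\frac{{\rm Law}(Z_T)-{\rm Law}(Z_0)}{bT}.
$$

By (9), $\mathtt P(z,\cdot)\ge p\,\pi$ with $p=(a/b)\min k$. The invariant law $\rho$ of $\mathtt P$ therefore satisfies

$$
{\rm TV}(\bar\rho,\rho)\le\frac1{bT}+(1-p)\,{\rm TV}(\bar\rho,\rho).
$$

Thus ${\rm TV}(\bar\rho,\rho)\le1/(aT\min k)$. Theorem 3.1 bounds ${\rm TV}(\rho,\pi)$. ∎

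## Appendix C. Proof of Lemma 3.5

**The $R$-step kernel.** For an independence sampler $\mathtt K$ with proposal $\nu$ and weight $w$, put

$$
\lambda(u)=\int(1-w/u)_+\,d\nu,\qquad\tau(v)=\int_v^\infty R\,\lambda(u)^{R-1}u^{-2}\,du .
$$

The formula of Smith & Tierney (1996) is

$$
\mathtt K^R(z,dz')=w(z')\,\tau\big(w(z)\vee w(z')\big)\,\nu(dz')+\lambda(w(z))^R\,\delta_z(dz').\tag{12}
$$

We include a proof. Let $M_u=\mathbf 1\{w\le u\}\,w\,\nu$ and $\mu(u)=M_u(\Omega)$, so that $\lambda(u)=\int_0^u\mu(v)v^{-2}dv$. The first term of (12) equals $\int_{w(z)}^\infty R\lambda(u)^{R-1}M_u\,u^{-2}du$. The case $R=1$ is the definition of $\mathtt K$, and it gives

$$
M_u\mathtt K=\lambda(u)M_u+\mu(u)\int_u^\infty M_v\,v^{-2}\,dv .
$$

Apply $\mathtt K$ to (12) and exchange the order of integration. For $u\ge w(z)$, the coefficient of $M_u\,u^{-2}du$ becomes

$$
R\lambda(u)^R+\big[\lambda(u)^R-\lambda(w(z))^R\big]+\lambda(w(z))^R=(R+1)\lambda(u)^R .
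$$

The coefficient of $\delta_z$ becomes $\lambda(w(z))^{R+1}$. This completes the induction. Since $\tau$ is positive and nonincreasing, $\mathtt K^R$ is a min-kernel for $\pi$.

**Comparison across views.** Fix $i$ and $\theta$. Define reference weights $w(z)=\inf_{g,h}w_g(z,h)$ on $\mathbf D_i$, so that $w\le w_g\le e^\delta w$. Let $\mathtt K,\pi,\lambda,\tau$ correspond to $w$ with the uniform proposal. Let $\lambda_g,\tau_g$ correspond to the sampler in step 2 of Algorithm 1. Then

$$
\lambda(e^{-\delta}u)\le\lambda_g(u)\le\lambda(u).
$$

If $v\le v'\le e^\delta v$, it follows that

$$
\tau(v)\ \ge\ \tau_g(v')\ \ge\ \int_{e^\delta v}^\infty R\,\lambda(e^{-\delta}u)^{R-1}u^{-2}\,du=e^{-\delta}\tau(v).
$$

For distinct images $z,z'$, formula (12) gives

$$
\mathtt P_{i,\theta}(z,z')=\frac1{m_{\rm neg}}\,\mathbb E_{g,h_0,h}\Big[w_g(z',h)\,\tau_g\big(w_g(z,h_0)\vee w_g(z',h)\big)\Big].
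$$

This lies between $e^{-\delta}\mathtt K^R(z,z')$ and $e^\delta\mathtt K^R(z,z')$. By Theorem 3.1, $\rho_{i,\theta}$ exists, is unique, and satisfies ${\rm TV}(\rho_{i,\theta},\pi)\le\tanh\delta$.

Finally, the density of $\pi_{i,\theta,g}$ with respect to $\pi\otimes\mathcal A$ varies by a factor of at most $e^\delta$. So

$$
{\rm TV}(\pi\otimes\mathcal A,\ \pi_{i,\theta,g})\le\max_{q\in[0,1]}\Big(\frac{e^\delta q}{e^\delta q+1-q}-q\Big)=\tanh(\delta/4).\tag{13}
$$

The triangle inequality finishes the proof. ∎

## Appendix D. Proof of Theorem 3.7

Put $G=\beta L_P$ and $p=e^{-2c^2\beta}$.

**Bias of the mean field.** Every acceptance probability is at least $p$. Each M-H step therefore dominates $p$ times the proposal law, and contracts total variation by the factor $1-p$.

Suppose $Z_i\sim\rho_{i,\theta}$. Given $g$, the state $Y_0$ has law $\rho_{i,\theta}\otimes\mathcal A$. By Lemma 3.5, for $r\ge P+1$ the conditional law of $Y_r$ is within $\frac54\omega\beta\upsilon_i(\theta)$ of $\pi_{i,\theta,g}$. The gradient $\nabla\mathcal L$ is the expected update when each $Y_r$ has law exactly $\pi_{i,\theta,g}$. Since $\|\nabla s_\theta\|\le G$, the expectations for anchor $i$ differ by at most $2G\cdot\frac54\omega\beta\upsilon_i(\theta)$. Averaging over $i$ gives (4).

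**The Poisson equation.** The rest is the standard argument for state-dependent noise, as in Karimi et al. (2019). Below, $C$ denotes constants that depend only on $\beta,c,L_P,L_H,m,B,R$.

Let $u_{i,\theta}(z)$ be the expectation of $\mathcal H_{t,i}$ given $Z_i=z$ and $\theta_t=\theta$. Then $\|u_{i,\theta}\|\le2G$. Couple the sweeps at $\theta$ and $\theta'$ through the same views, proposals and uniform variables. The map $v\mapsto1\wedge e^v$ is 1-Lipschitz, so the sweeps differ with probability at most $2RG\|\theta-\theta'\|$. Hence $u_{i,\theta}$ is Lipschitz in $\theta$, and so are the rows of $\mathtt P_{i,\theta}$ in total variation.

Each row of $\mathtt P_{i,\theta}$ dominates $p\,{\rm Unif}(\mathbf D_i)$. This matrix therefore shrinks the diameter of the range of any vector-valued function by the factor $1-p$. Fix $z_0\in\mathbf D_i$ and define

$$
\hat u_{i,\theta}(z)=\sum_{n\ge0}\big[\mathtt P_{i,\theta}^nu_{i,\theta}(z)-\mathtt P_{i,\theta}^nu_{i,\theta}(z_0)\big].
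$$

Then $\|\hat u_{i,\theta}\|\le4G/p$ and $\hat u_{i,\theta}-\mathtt P_{i,\theta}\hat u_{i,\theta}=u_{i,\theta}-\rho_{i,\theta}(u_{i,\theta})$. With primes denoting $\theta'$,

$$
\mathtt P^nu-\mathtt P'^nu'=\mathtt P^n(u-u')+\sum_{j<n}\mathtt P^j(\mathtt P-\mathtt P')\mathtt P'^{\,n-1-j}u' .
$$

The range of this function has diameter at most $C\big[(1-p)^n+n(1-p)^{n-1}\big]\|\theta-\theta'\|$. Summing over $n$ shows that $\hat u_{i,\theta}$ is $C$-Lipschitz in $\theta$.

Let $\mathbf Z_t$ collect the stored images before iteration $t$, and put $\Psi_\theta(\mathbf Z)=\frac1B\sum_i\hat u_{i,\theta}(Z_i)$. Each anchor is selected with probability $B/m$. Writing $\mathbb E_t$ for expectation given the past,

$$
\mathbb E_t\,\mathcal H_t=\bar{\mathcal H}(\theta_t)-\mathbb E_t\big[\Psi_{\theta_t}(\mathbf Z_{t+1})-\Psi_{\theta_t}(\mathbf Z_t)\big].\tag{14}
$$

**Descent.** We have $|\mathcal L|\le2c^2\beta$ and $\|\nabla\mathcal L\|\le2G$. The argument for (13) shows that each softmax moves by at most $G\|\theta-\theta'\|/2$ in total variation. So $\nabla\mathcal L$ is $(2\beta L_H+G^2)$-Lipschitz. It follows that

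$$
J(\theta,\mathbf Z)=\langle\nabla\mathcal L(\theta),\Psi_\theta(\mathbf Z)\rangle
$$

is bounded by $C$ and is $C$-Lipschitz in $\theta$. Smoothness, (14) and $\|\theta_{t+1}-\theta_t\|\le2G\gamma$ give

$$
\mathbb E_t\,\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\gamma\langle\nabla\mathcal L(\theta_t),\bar{\mathcal H}(\theta_t)\rangle+\gamma\,\mathbb E_t\big[J(\theta_{t+1},\mathbf Z_{t+1})-J(\theta_t,\mathbf Z_t)\big]+C\gamma^2 .
$$

Take expectations and sum over $t<T$. The $J$ terms telescope. Since $1/T\le1/(\gamma T)+\gamma$,

$$
\frac1T\sum_{t<T}\mathbb E\,\langle\nabla\mathcal L(\theta_t),\bar{\mathcal H}(\theta_t)\rangle\le C\Big(\frac1{\gamma T}+\gamma\Big).
$$

Finally, $\|\nabla\mathcal L\|^2\le2\langle\nabla\mathcal L,\bar{\mathcal H}\rangle+\|\bar{\mathcal H}-\nabla\mathcal L\|^2$, and (4) bounds the last term. ∎
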